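\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, amsthm, amsmath}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{{\rm d}}
\newcommand{\eee}{{\rm e}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Distribution-free bounds in Sylvester's problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Sylvester problem, random simplex, probability content, beta prime distribution, upper bound theorem, coupon collector}

\begin{abstract}
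Let $X_1,\ldots,X_n$, where $n=d+1+k$ and $k\geq 1$, be independent random points in $\R^d$ with a common absolutely continuous distribution. We ask how large the probability that their convex hull is a simplex can be, and prove the following:
\begin{itemize}
\item[(i)] for centrally symmetric distributions it is less than $3\cdot 2^{-d}$ for every $n$, and for $n=d+2$ its supremum is $2^{1-d}$, approached by beta prime distributions;
\item[(ii)] for $k\leq d+1$, its supremum over all distributions is $2^{-d}(d/k)^{k/2}\eee^{O(k+\log d)}$, and the term $\log d$ disappears if the simplex is required to contain the origin;
\item[(iii)] if $d\to\infty$ and $n/d-\log d\to x$, this supremum tends to $\exp(-\eee^{-x})$.
\end{itemize}
For $n=d+2$, the unrestricted supremum lies between constant multiples of $\sqrt d\,2^{-d}$ and $d\,2^{-d}$; its exact order remains open.
\end{abstract}

\maketitle

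\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random points with an absolutely continuous distribution $\mu$ on $\R^d$, where $n\geq d+2$. Writing $[X_1,\ldots,X_n]$ for their convex hull, put
\[
p_{n,d}(\mu):=\P\big[[X_1,\ldots,X_n]\text{ is a simplex}\big].
\]
The determination of $p_{d+2,d}(\mu)$ is the $d$-dimensional form of Sylvester's four-point problem; see~\cite{Pfiefer} for its history. Kingman~\cite{Kingman} solved it for the uniform distribution on a ball. Gusakova and Kabluchko~\cite{GK} solved it for the normal, beta and beta prime distributions, and the finer question about the combinatorial type of the hull is studied in~\cite{Chan,FNP,KP}. In high dimensions, the known values depend strongly on the tails of $\mu$. Kingman's probability decays faster than any exponential. For the beta prime density, proportional to $(1+\|x\|^2)^{-\beta}$, the examples collected in~\cite{GK} have order $d^{3/2}4^{-d}$ if $\beta=\frac d2+1$, and order $d\,\pi^{-d}$ if $\beta=\frac d2+\frac12$.

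These examples raise the question of how likely a simplex can be made by a suitable choice of $\mu$, and whether heavy tails are the best way to achieve this. For four points in the plane, Scheinerman and Wilf~\cite{SW} identified $1-\sup_\mu p_{4,2}(\mu)$ with the rectilinear crossing constant of complete graphs. Their observation is extended to higher dimensions in~\cite{HNS}, where it concerns balanced Radon partitions rather than simplices. We know of no earlier study of $\sup_\mu p_{n,d}(\mu)$ for large $d$.

The closest general result is the theorem of Wagner and Welzl~\cite{WW} that Wendel's formula~\cite{Wendel} becomes an upper bound when its symmetry assumption is dropped. In particular,
\begin{equation}\label{eq:WW}
\P\big[x\in[X_1,\ldots,X_{d+1}]\big]\leq 2^{-d},\qquad x\in\R^d.
\end{equation}
Their theorem has been used to obtain distribution-free estimates for the volume~\cite{BKT} and the neighborliness~\cite{Leroux} of random polytopes. For $n=d+1+k$, it gives $p_{n,d}(\mu)\leq\binom nk2^{-d}$, which has order $d^k2^{-d}$ if $k$ is fixed.

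\vspace*{2mm}
In this note we show that, for $d+2$ points, heavy tails are optimal among symmetric distributions, but lose a factor of order at least $\sqrt d$ against non-symmetric ones. The latter are concentrated near finitely many segments issuing from one point. Our main tool for upper bounds is a strengthening of~\eqref{eq:WW}: at the cost of a factor $2$, the event in~\eqref{eq:WW} may be weighted by $\exp(\frac{d+1}{32}\,\mu([X_1,\ldots,X_{d+1}])^2)$. For fixed $k$, this reduces the bound $d^k2^{-d}$ to $d^{(k+1)/2}2^{-d}$. If the simplex is required to contain the origin, we obtain the exact order, which is $d^{k/2}2^{-d}$. By a different argument we prove that a simplex can occur with non-vanishing probability only if $n\geq d\log d-O(d)$, and we find the limit of the maximal probability in this critical window. For $n=d+2$ and without the condition on the origin, we do not improve the upper bound given by~\eqref{eq:WW}, and a gap of order $\sqrt d$ remains.

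The precise statements are collected in Section~\ref{sec:results}, and Section~\ref{sec:proofs} contains their proofs.

\section{Results}\label{sec:results}

\subsection{Notation}
Let $\M_d$ be the set of absolutely continuous probability measures on $\R^d$, $d\geq1$. Square brackets around points or sets denote the convex hull, $\|\cdot\|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function. Given i.i.d.\ points $X_1,X_2,\ldots$ with distribution $\mu\in\M_d$, we write
\[
P_n:=[X_1,\ldots,X_n],\qquad S:=[X_1,\ldots,X_{d+1}],\qquad k:=n-d-1.
\]
Besides $p_{n,d}(\mu)$ we consider, for $n\geq d+1$,
\[
q_{n,d}(\mu):=\P\big[P_n\text{ is a simplex and }0\in P_n\big].
\]
Choosing the $k$ points that are not vertices, we get
\begin{equation}\label{eq:moments}
p_{n,d}(\mu)=\binom nk\E\big[\mu(S)^k\big],\qquad
q_{n,d}(\mu)=\binom nk\E\big[\mu(S)^k\ind_{\{0\in S\}}\big].
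\end{equation}
The suprema of these probabilities over $\mu\in\M_d$ are denoted by $p^*_{n,d}$ and $q^*_{n,d}$. Since $\M_d$ is invariant under translations and
\begin{equation}\label{eq:fubini}
\E\big[\mu(S)^k\big]=\int_{\R^d}\E\big[\mu(S)^{k-1}\ind_{\{x\in S\}}\big]\,\mu(\dd x),
\end{equation}
they are related by
\begin{equation}\label{eq:pq}
q^*_{n,d}\leq p^*_{n,d}\leq\frac nk\,q^*_{n-1,d},\qquad n\geq d+2.
\end{equation}

\subsection{Sylvester problem for symmetric distributions}
We call $\mu$ \emph{symmetric} if it is invariant under $x\mapsto-x$. An example is the beta prime distribution $\tilde\mu_{d,\beta}$, $\beta>d/2$, whose density is proportional to $(1+\|x\|^2)^{-\beta}$.

\begin{theorem}[Symmetric distributions]\label{theo:symmetric}
If $\mu\in\M_d$ is symmetric, then for all $n=d+1+k$ with $k\geq1$,
\begin{equation}\label{eq:symmetric}
p_{n,d}(\mu)\leq\big(3-2^{1-k}\big)\,2^{-d}.
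\end{equation}
For $k=1$ this bound is best possible in every dimension, since
\[
\lim_{\beta\downarrow d/2}p_{d+2,d}(\tilde\mu_{d,\beta})=2^{1-d}.
\]
\end{theorem}

\begin{example}[The plane]
Four i.i.d.\ points with a symmetric density in $\R^2$ are in convex position with probability at least $1/2$. The corresponding problem for finite centrally symmetric sets in the plane is treated in~\cite{ADF}.
\end{example}

\subsection{Sylvester problem for arbitrary distributions}
By~\eqref{eq:moments}, we have to control the probability content $\mu(S)$. The next result shows that simplices whose content is much larger than $d^{-1/2}$ cover a given point with a probability much smaller than $2^{-d}$.

\begin{theorem}[Probability content of a random simplex]\label{theo:content}
For all $\mu\in\M_d$ and $x\in\R^d$,
\[
\E\Big[\ind_{\{x\in S\}}\exp\Big(\frac{d+1}{32}\,\mu(S)^2\Big)\Big]\leq2^{1-d}.
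\]
\end{theorem}

Lower bounds will come from the following distributions. For $m\geq d+1$ let
\begin{equation}\label{eq:u}
u_j:=(-1)^j\,(1,j,\ldots,j^{d-1})\in\R^d,\qquad j=1,\ldots,m.
\end{equation}
These vectors are familiar from the proof of Gale's lemma; see~\cite{Gale} and~\cite[Section~3.5]{Matousek}. The \emph{star with $m$ arms} is the distribution of $Ru_J$, where $R$ and $J$ are independent and uniform on $(0,1)$ and $\{1,\ldots,m\}$, respectively. Adding a small Gaussian noise makes it an element of $\M_d$. The lower bound in the next theorem uses a star whose number of arms has order $d^{3/2}/\sqrt k$.

\begin{theorem}[At most $2d+2$ points]\label{theo:few}
Let $n=d+1+k$ with $1\leq k\leq d+1$. Then
\begin{equation}\label{eq:few_q}
2^{-d}\Big(\frac{d+1}{43\,k}\Big)^{k/2}\leq q^*_{n,d}\leq2^{1-d}\Big(\frac{174\,(d+1)}{k}\Big)^{k/2}
\end{equation}
and
\begin{equation}\label{eq:few_p}
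q^*_{n,d}\leq p^*_{n,d}\leq2^{-d}\sqrt{\frac{d+1}{k}}\,\Big(\frac{174\,(d+1)}{k}\Big)^{k/2}.
\end{equation}
\end{theorem}

Thus $q^*_{n,d}=2^{-d}(d/k)^{k/2}\eee^{O(k)}$ in this range, with an absolute implied constant. The same holds for $p^*_{n,d}$ if, in addition, $k\geq\log d$.

\begin{example}[The case $n=d+2$]\label{ex:d+2}
Theorem~\ref{theo:few} and~\eqref{eq:WW} give
\[
\tfrac17\sqrt{d+1}\leq2^d\,q^*_{d+2,d}\leq27\sqrt{d+1},
\qquad
\tfrac17\sqrt{d+1}\leq2^d\,p^*_{d+2,d}\leq d+2.
\]
Hence, without symmetry, the bound $2^{1-d}$ of Theorem~\ref{theo:symmetric} fails by an unbounded factor.
\end{example}

\begin{remark}
The number $1/32$ in Theorem~\ref{theo:content} cannot be replaced by a sequence tending to infinity with $d$. By~\eqref{eq:moments}, this would imply $q^*_{d+2,d}=o(\sqrt d\,2^{-d})$.
\end{remark}

We turn to larger samples. Points drawn from the star with $d+1$ arms span a simplex as soon as each arm has been hit, which is the coupon collector's problem. Asymptotically, no distribution does better.

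\begin{theorem}[The threshold]\label{theo:threshold}
Let $n=n(d)\geq d+2$ satisfy $\frac nd-\log d\to x\in[-\infty,+\infty]$ as $d\to\infty$. Then
\[
\lim_{d\to\infty}p^*_{n,d}=\lim_{d\to\infty}q^*_{n,d}=\exp(-\eee^{-x}),
\]
where the right-hand side is $0$ for $x=-\infty$ and $1$ for $x=+\infty$.
\end{theorem}

\subsection{Further questions and a conjecture}
We have not been able to close the gap for $p^*_{d+2,d}$ in Example~\ref{ex:d+2}. It arises in~\eqref{eq:fubini}, where we bound the integrand by its supremum over $x$. We expect the lower bound to have the right order.

\begin{conjecture}
There is an absolute constant $C$ such that $p^*_{d+2,d}\leq C\sqrt d\,2^{-d}$ for all $d$.
\end{conjecture}

If $n/d\to c\in(1,\infty)$, then $p^*_{n,d}\to0$ by Theorem~\ref{theo:threshold}. We do not know whether the decay is exponential for every $c$, nor whether stars give the optimal exponential rate.

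\section{Proofs}\label{sec:proofs}
Throughout this section we write $D:=d+1$. Theorem~\ref{theo:symmetric} is proved by averaging over signs, an idea that goes back to Wendel~\cite{Wendel}. It rests on the following count.

\begin{lemma}\label{lm:signs}
For Lebesgue almost all $(x_1,\ldots,x_D,y)\in(\R^d)^{D+1}$, the number of $\varepsilon\in\{\pm1\}^D$ with $y\in[\varepsilon_1x_1,\ldots,\varepsilon_Dx_D]$ equals $2$ if $y\in[\pm x_1,\ldots,\pm x_D]$, and $0$ otherwise.
\end{lemma}

\begin{proof}
The second case is trivial. In the first one, we may assume that $y$ is an interior point of $[\pm x_1,\ldots,\pm x_D]$ and that $\varepsilon_1x_1,\ldots,\varepsilon_Dx_D,y$ are in general affine position for every $\varepsilon$. The solutions $c\in\R^D$ of $\sum c_ix_i=y$ form a line containing a point with $\sum|c_i|<1$. So exactly two solutions satisfy $\sum|c_i|=1$. Now $y\in[\varepsilon_1x_1,\ldots,\varepsilon_Dx_D]$ if and only if one of these two has $\varepsilon_ic_i\geq0$ for all $i$. By general position, neither has a zero coordinate. Their sign patterns differ because barycentric coordinates are unique.
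\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:symmetric}]
Write $X_i=\varepsilon_ix_i$, where the $x_i$ are i.i.d.\ with distribution $\mu$ and the $\varepsilon_i$ are independent uniform signs. We condition on $x_1,\ldots,x_n$ and denote the conditional probability by $\P_\varepsilon$. By Lemma~\ref{lm:signs}, almost surely, for all $I$ with $|I|=D$ and all $j\notin I$,
\begin{equation}\label{eq:signs}
\P_\varepsilon\big[X_j\in[X_i:i\in I]\big]=2^{-d}\,\ind_{\{x_j\in[\pm x_i:\,i\in I]\}}.
\end{equation}
Let $T$ be the set of all $i$ such that $x_i$ is a vertex of $[\pm x_1,\ldots,\pm x_n]$. Then $|T|\geq d$, and each $X_i$ with $i\in T$ is a vertex of $P_n$, whatever the signs. If $|T|>D$, then $P_n$ is never a simplex. If $|T|=D$, then $P_n$ is a simplex with probability at most $2^{-d}$, by~\eqref{eq:signs} with $I=T$.

Let $|T|=d$. After relabelling and a linear transformation, we may assume that $T=\{1,\ldots,d\}$ and that $x_1,\ldots,x_d$ is the standard basis. Denote the remaining sample points by $W_0,\ldots,W_k$, in such a way that the absolute values of their first coordinates satisfy $a_0>\ldots>a_k$. Ties have probability $0$, and the order does not depend on the signs. If $P_n$ is a simplex, it equals $S_r:=[X_1,\ldots,X_d,W_r]$ for some $r$. By~\eqref{eq:signs},
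\[
\P_\varepsilon[P_n=S_0]\leq\P_\varepsilon[W_1\in S_0]\leq2^{-d}.
\]
For $r\geq1$ we likewise have $\P_\varepsilon[W_0\in S_r]\leq2^{-d}$. Moreover, the first coordinate of every $z\in S_r$ satisfies $\varepsilon_1z_1\geq-a_r$. Hence, for $0<s<r$, at most one of the two signs of $W_s$ puts this point into $S_r$. These $r-1$ signs are independent of each other and of $(S_r,W_0)$, so $\P_\varepsilon[P_n=S_r]\leq2^{-d}\,2^{1-r}$. Summation over $r=0,\ldots,k$ proves~\eqref{eq:symmetric}.

For $n=d+2$, summing~\eqref{eq:signs} over $j$ yields
\begin{equation}\label{eq:sym_identity}
p_{d+2,d}(\mu)=2^{-d}\,\E\big|\{j:X_j\in[\pm X_i:i\neq j]\}\big|.
\end{equation}
Let $\mu=\tilde\mu_{d,\beta}$ and $\delta:=\beta-\frac d2\downarrow0$. The variable $1/(1+\|X_1\|^2)$ is $\mathrm{Beta}(\delta,\frac d2)$-distributed, so $\delta\log(1+\|X_1\|^2)$ converges weakly to the standard exponential law. Consequently, the ordered norms $R_1>\ldots>R_{d+2}$ of the points satisfy $R_{d+1}/R_d\to0$ in probability. The directions $U_1,\ldots,U_d$ of the $d$ longest vectors are independent and uniform on the sphere. Therefore $[\pm U_1,\ldots,\pm U_d]$ contains a ball around $0$ whose radius is a.s.\ positive and has a law not depending on $\beta$. With probability tending to $1$, the two shortest vectors are thus both counted in~\eqref{eq:sym_identity}. Together with~\eqref{eq:symmetric}, this gives the limit $2^{1-d}$.
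\end{proof}

To prove Theorem~\ref{theo:content}, we lift the points to $\R^{d+1}$, as is done for a different purpose in~\cite{GK}. Let $Z_1,Z_2,\ldots$ be i.i.d.\ standard normal heights, independent of the $X_i$. Let $L:\R^d\to\R$ be the affine function with $L(X_i)=Z_i$ for $i=1,\ldots,D$, and let
\[
Y:=\int_{\R^d}\Phi(L(x))\,\mu(\dd x)
\]
be the conditional probability that a further lifted point lies below the graph of $L$.

\begin{lemma}\label{lm:UBT}
For every $y\in(0,1]$ we have $\P[0\in S,\ Y<y]\leq y^D$.
\end{lemma}

\noindent This is a form of the continuous upper bound theorem of Wagner and Welzl~\cite{WW}; see Clarkson~\cite{Clarkson} for a discrete counterpart. We include a short proof in the manner of Alon and Kalai~\cite{AK}. It uses the skew Bollob\'as theorem~\cite{Frankl,Kalai}: if $A_1,\ldots,A_r$ are sets of size at most $a$, and $B_1,\ldots,B_r$ are sets of size at most $b$, such that $A_s\cap B_s=\varnothing$ for all $s$ and $A_s\cap B_t\neq\varnothing$ for all $s<t$, then $r\leq\binom{a+b}a$.

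\begin{proof}
Take $N>D$ and $j:=\lfloor yN\rfloor$. For $I\subset\{1,\ldots,N\}$ with $|I|=D$, let $L_I$ be the affine function with $L_I(X_i)=Z_i$ for $i\in I$. Put $B_I:=\{i\leq N:Z_i<L_I(X_i)\}$, which is disjoint from $I$. Call $I$ admissible if $0\in[X_i:i\in I]$ and $|B_I|\leq j$.

Let $I\neq J$ be admissible with $J\cap B_I=\varnothing$. Almost surely, $0=\sum_{i\in J}c_iX_i$ with all $c_i>0$ and $\sum c_i=1$, and $Z_i>L_I(X_i)$ for $i\in J\setminus I$. Hence
\[
L_J(0)=\sum_{i\in J}c_iZ_i>\sum_{i\in J}c_iL_I(X_i)=L_I(0).
\]
If we list the admissible sets as $I_1,\ldots,I_r$ by non-decreasing $L_I(0)$, it follows that $I_s\cap B_{I_t}\neq\varnothing$ for $s<t$. So $r\leq\binom{j+D}D$, and taking expectations gives
\[
\P\big[0\in S,\ |B_{\{1,\ldots,D\}}|\leq j\big]\leq\binom{j+D}D\Big/\binom ND.
\]
As $N\to\infty$, the right-hand side tends to $y^D$, while $|B_{\{1,\ldots,D\}}|/N\to Y$ a.s. Fatou's lemma completes the proof.
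\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:content}]
We may assume that $x=0$. We shall estimate an exponential moment of $\frac12-Y$ from above and from below.

Changing the signs of all heights turns $Y$ into $1-Y$ and leaves $S$ unchanged. By Lemma~\ref{lm:UBT}, the variable $U:=2\min\{Y,1-Y\}\in(0,1]$ therefore satisfies $\P[0\in S,\ U\leq u]\leq2^{-d}u^D$ for $0<u\leq1$. Since $\eee^{1-2Y}\leq\eee^{1-U}\leq1/U$, we obtain
\begin{equation}\label{eq:exp_upper}
\E\big[\ind_{\{0\in S\}}\eee^{D(\frac12-Y)}\big]\leq\E\big[\ind_{\{0\in S\}}U^{-D/2}\big]\leq2^{-d}\int_0^\infty\min\{1,t^{-2}\}\,\dd t=2^{1-d}.
\end{equation}

Now fix $X_1,\ldots,X_D$ and let $\E_Z$ denote the expectation over the heights. Lowering $Z_1,\ldots,Z_D$ by $\theta\in[0,1]$ replaces $L$ by $L-\theta$, and $Y$ by $Y_\theta:=\int\Phi(L(x)-\theta)\,\mu(\dd x)$. This change of variables, followed by Jensen's inequality, gives
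\begin{equation}\label{eq:shift}
\E_Z\,\eee^{D(\frac12-Y)}
=\E_Z\,\eee^{D(\frac12-Y_\theta)+\theta(Z_1+\ldots+Z_D)-D\theta^2/2}
\geq\exp\Big(D\Big(\frac12-\E_ZY_\theta-\frac{\theta^2}2\Big)\Big).
\end{equation}
Let $b(x)\in\R^D$ be the vector of barycentric coordinates of $x$ with respect to $X_1,\ldots,X_D$. Then $L(x)=\sum b_i(x)Z_i$ is centered normal with variance $\|b(x)\|^2$, so that
\[
\frac12-\E_ZY_\theta=\int_{\R^d}\bigg(\Phi\bigg(\frac{\theta}{\sqrt{1+\|b(x)\|^2}}\bigg)-\frac12\bigg)\mu(\dd x).
\]
The integrand is non-negative. For $x\in S$ we have $\|b(x)\|\leq1$, and the integrand is at least $\Phi(\theta/\sqrt2)-\frac12\geq\theta/4$. The last inequality holds because $\Phi$ is concave on $[0,\infty)$ and $\Phi(1/\sqrt2)>3/4$. Thus $\frac12-\E_ZY_\theta\geq\theta\mu(S)/4$. With $\theta=\mu(S)/4$, inequality~\eqref{eq:shift} yields
\[
\E_Z\,\eee^{D(\frac12-Y)}\geq\exp\big(D\mu(S)^2/32\big).
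\]
Inserting this into~\eqref{eq:exp_upper} proves the theorem.
\end{proof}

For the lower bounds, call a subset $\{j_0<\ldots<j_d\}$ of $\{1,\ldots,m\}$ \emph{alternating} if all differences $j_{i+1}-j_i$ are odd. Let $A(m)$ be the number of alternating sets, and let $\sigma(n,D)$ be the number of partitions of an $n$-element set into $D$ non-empty blocks.

\begin{lemma}\label{lm:star}
For all $m,n\geq D$ we have $q^*_{n,d}\geq A(m)\,D!\,\sigma(n,D)\,m^{-n}$.
\end{lemma}

\begin{proof}
Any $d$ of the vectors~\eqref{eq:u} are linearly independent. For $j_0<\ldots<j_d$, the numbers $w_i:=\prod_{l\neq i}(j_i-j_l)^{-1}$ alternate in sign and satisfy $\sum_iw_i\,(1,j_i,\ldots,j_i^{d-1})=0$, by Lagrange interpolation. For an alternating set, $0$ is therefore a combination of $u_{j_0},\ldots,u_{j_d}$ with strictly positive coefficients. Consequently, for all $r_0,\ldots,r_d>0$, the points $r_iu_{j_i}$ span a $d$-dimensional simplex with $0$ in its interior.

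Let $R_1u_{J_1},\ldots,R_nu_{J_n}$ be a sample from the star with $m$ arms. The claimed lower bound is the probability that $\{J_1,\ldots,J_n\}$ has $D$ elements and is alternating. On this event, the outermost points on the $D$ occupied arms span a simplex which a.s.\ contains $0$ and all other sample points in its interior. This property is preserved by sufficiently small perturbations. Now add $\varepsilon$ times an independent standard normal vector to each point, and apply Fatou's lemma as $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:few}]
We begin with the upper bounds. For $t\geq0$ and $j\in\{0,\ldots,k\}$, maximizing $t^j\eee^{-Dt^2/32}$ over $t$ shows that $t^j\leq(16k/(\eee D))^{j/2}\,\eee^{Dt^2/32}$. By Theorem~\ref{theo:content},
\[
\E\big[\mu(S)^j\ind_{\{x\in S\}}\big]\leq2^{1-d}\Big(\frac{16k}{\eee D}\Big)^{j/2},\qquad x\in\R^d.
\]
Also, $\binom nk\leq(2\eee D/k)^k$ because $n\leq2D$. Using $j=k$ in~\eqref{eq:moments} and $j=k-1$ in~\eqref{eq:fubini}, we get
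\[
q^*_{n,d}\leq2^{1-d}\Big(\frac{64\,\eee D}k\Big)^{k/2},\qquad
p^*_{n,d}\leq2^{1-d}\Big(\frac{\eee D}{16k}\Big)^{1/2}\Big(\frac{64\,\eee D}k\Big)^{k/2}.
\]
Since $64\,\eee<174$ and $\eee<4$, the upper bounds in~\eqref{eq:few_q} and~\eqref{eq:few_p} follow.

For the lower bound, put $a:=D^{3/2}/\sqrt k\geq D\geq2$ and choose an integer $m\in[2a,3a]$ such that $m+d$ is even. The alternating sets are parametrized bijectively by $j_i=2l_i-i-\varepsilon$, where $\varepsilon\in\{0,1\}$ and $1\leq l_0<\ldots<l_d\leq(m+d)/2$. Hence $A(m)=2\binom{(m+d)/2}{D}$. Pairing the factors with indices $i$ and $d-i$, we find
\[
\frac{A(m)\,D!}{m^D}=2^{-d}\prod_{i=0}^d\Big(1+\frac{d-2i}m\Big)
=2^{-d}\prod_{i=0}^d\Big(1-\frac{(d-2i)^2}{m^2}\Big)^{1/2}
\geq2^{-d}\,\eee^{-D^3/(3m^2)}\geq2^{-d}\,\eee^{-k/12}.
\]
Here we used $\sqrt{1-u}\geq\eee^{-u}$ for $0\leq u\leq\frac14$, and $\sum_{i=0}^d(d-2i)^2=\frac13d(d+1)(d+2)\leq\frac13D^3$. Counting only the partitions into $k$ pairs and $D-k$ singletons gives
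\[
\sigma(D+k,D)\geq\frac{(D+k)!}{(D-k)!\,k!\,2^k}=\frac{(D+k)!}{D!\,2^k}\binom Dk\geq\Big(\frac{D^2}{2k}\Big)^k.
\]
By Lemma~\ref{lm:star} and $m\leq3a$,
\[
q^*_{n,d}\geq2^{-d}\,\eee^{-k/12}\Big(\frac{D^2}{2km}\Big)^k\geq2^{-d}\Big(\frac{D}{36\,\eee^{1/6}k}\Big)^{k/2},
\]
and $36\,\eee^{1/6}<43$.
\end{proof}

Theorem~\ref{theo:threshold} will follow from a differential inequality in the sample size, obtained by counting pivotal points as in the Margulis--Russo formula. Call a finite set $\omega\subset\R^d$ \emph{good} if $[\omega]$ is a $d$-dimensional simplex containing $0$. Deleting a point can create this property as well as destroy it. The next two lemmas deal with these two possibilities.

\begin{lemma}\label{lm:two}
Suppose that $\omega$ is not good and that its points, together with $0$, are in general affine position. Then $\omega\setminus\{v\}$ is good for at most two points $v\in\omega$.
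\end{lemma}

\begin{proof}
Let $W$ be the vertex set of $[\omega]$, and let $\omega\setminus\{v\}$ be good. The polytope $[\omega]$ contains $0$, so it is not a simplex. Hence $W$ consists of $v$ and all $d+1$ vertices of $[\omega\setminus\{v\}]$. In particular, $|W|=d+2$ and $0\in[W\setminus\{v\}]$.

The vectors $c\in\R^W$ with $\sum c_w=1$ and $\sum c_ww=0$ form a line, on which no coordinate is constant by general position. Those with non-negative coordinates form a segment. The representation of $0$ by $W\setminus\{v\}$ is a point of this segment whose only zero coordinate is $c_v$. It is therefore an endpoint, and it determines $v$.
\end{proof}

For a good set $\omega$, let $K(\omega)$ be the number of $v\in\omega$ such that $\omega\setminus\{v\}$ is not good. For all other sets put $K(\omega):=0$. Let $\eta$ be a Poisson process with intensity measure $\lambda\mu$, where $\lambda>0$ and $\mu\in\M_d$, and put $Q(\lambda):=\P[\eta\text{ is good}]$. We shall use the Mecke equation~\cite[Theorem~4.4]{LP}: for measurable $f\geq0$,
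\[
\E\sum f\big(v_1,\ldots,v_r,\eta\setminus\{v_1,\ldots,v_r\}\big)=\lambda^r\int\E f(v_1,\ldots,v_r,\eta)\,\mu(\dd v_1)\cdots\mu(\dd v_r),
\]
where the sum runs over all $r$-tuples of distinct points of $\eta$.

\begin{lemma}\label{lm:pivotal}
We have $\displaystyle\E K(\eta)\geq\frac{\lambda}{\eee^{\lambda/D}-1}\,Q(\lambda)$.
\end{lemma}

\begin{proof}
The function $h(t):=t/(\eee^t-1)$, with $h(0):=1$, is decreasing on $[0,\infty)$. It is also convex, since $h(2s)=s\coth s-s$ has second derivative $2(s\coth s-1)/\sinh^2s\geq0$.

Fix a set $F$ of $d$ linearly independent vectors. Let $C_F$ be the open cone of their linear combinations with strictly negative coefficients. Thus $v\in C_F$ if and only if $0$ is an interior point of $[F\cup\{v\}]$. For a finite set $\omega$ put
\[
V(\omega):=\{v\in C_F:\omega\subset[F\cup\{v\}]\},
\]
and call a point of $\omega\cap V(\omega)$ an \emph{apex} of $\omega$. There is at most one apex, because two apexes would span the same simplex with $F$. Remove the apex of $\omega$, then the apex of the remaining set, and so on, until a set without an apex is reached. Let $r_F(\omega)$ be the number of points removed.

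For $r\geq1$, we have $r_F(\omega)=r$ if and only if there are distinct $v_1,\ldots,v_r\in\omega$ such that the set $\omega':=\omega\setminus\{v_1,\ldots,v_r\}$ has no apex, $v_1,\ldots,v_r\in V(\omega')$, and
\[
[F\cup\{v_1\}]\supset\ldots\supset[F\cup\{v_r\}].
\]
In this case the tuple $(v_1,\ldots,v_r)$ is unique. Any $r$ distinct points of $C_F$ are nested in this way in at most one order. So the Mecke equation gives
\[
\P[r_F(\eta)=r]\leq\E\Big[\ind_{\{r_F(\eta)=0\}}\frac{\tau^r}{r!}\Big],\qquad\tau:=\lambda\mu(V(\eta)),
\]
with equality for $r=1$. Since $\tau\leq\lambda\mu(C_F)$, we have $h(\lambda\mu(C_F))(\eee^\tau-1)\leq\tau$. Summing over $r\geq1$, we arrive at
\begin{equation}\label{eq:facet}
\P[r_F(\eta)=1]\geq h(\lambda\mu(C_F))\,\P[r_F(\eta)\geq1].
\end{equation}

Now let $F$ run through the $d$-element subsets of $\eta$. Almost surely, $r_F(\eta\setminus F)\geq1$ if and only if $\eta$ is good and $[F]$ is a facet of $[\eta]$. In that case, the apex is the vertex $v$ opposite to this facet. The points of $F$ remain vertices after $v$ is deleted, so $\eta\setminus\{v\}$ is good if and only if $r_F(\eta\setminus F)\geq2$. Deleting a point which is not a vertex does not change the hull. Hence $K(\eta)=\sum_F\ind_{\{r_F(\eta\setminus F)=1\}}$. Integrating~\eqref{eq:facet} over $F$ and using the Mecke equation on both sides, we obtain
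\[
\E K(\eta)\geq\E\Big[\ind_{\{\eta\text{ is good}\}}\sum_{F:\ [F]\text{ is a facet of }[\eta]}h(\lambda\mu(C_F))\Big].
\]
If $\eta$ is good, the $D$ cones $C_F$ in this sum partition $\R^d$ up to a null set. By convexity, the sum is at least $Dh(\lambda/D)$, which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:threshold}]
The assumption implies $\frac nD-\log D\to x$. By Lemma~\ref{lm:star} with $m=D$, the number $q^*_{n,d}$ is at least the probability that $n$ independent uniform draws from $D$ coupons produce all of them. This probability tends to $\exp(-\eee^{-x})$; see~\cite{ER}. It remains to prove the matching upper bounds for $x<+\infty$.

Fix $\mu\in\M_d$. Let $\omega_N:=\{X_1,\ldots,X_N\}$ and $q_N:=\P[\omega_N\text{ is good}]$, so that $q_N=q_{N,d}(\mu)$ for $N\geq D$ and $q_N=0$ otherwise. For $N\geq1$, exchangeability and Lemma~\ref{lm:two} give
\begin{equation}\label{eq:increment}
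\begin{split}
q_N-q_{N-1}&=\P[\omega_N\text{ is good},\ \omega_{N-1}\text{ is not}]-\P[\omega_{N-1}\text{ is good},\ \omega_N\text{ is not}]\\
&\geq\frac{\E K(\omega_N)-2}N.
\end{split}
\end{equation}
Differentiating $Q(\lambda)=\sum_N\eee^{-\lambda}\lambda^Nq_N/N!$ and applying Lemma~\ref{lm:pivotal}, we get
\[
\lambda Q'(\lambda)=\sum_{N\geq1}\eee^{-\lambda}\frac{\lambda^N}{N!}\,N(q_N-q_{N-1})\geq\E K(\eta)-2\geq\frac{\lambda\,Q(\lambda)}{\eee^{\lambda/D}-1}-2.
\]
The increasing function $G(\lambda):=(1-\eee^{-\lambda/D})^D$ satisfies $G'/G=1/(\eee^{\lambda/D}-1)$, so the last inequality reads $(Q/G)'\geq-2/(\lambda G)$. Let $a>1$. Integrating from $\lambda$ to $a\lambda$ and using $Q(a\lambda)\leq1$ yields
\begin{equation}\label{eq:poisson}
Q(\lambda)\leq\frac{G(\lambda)}{G(a\lambda)}+2\log a.
\end{equation}

To return to $n$ points, take $\lambda:=n+n^{2/3}$ and let $\xi$ be Poisson distributed with mean $\lambda$. Then $\P[\xi<n]\leq2n^{-1/3}$ by Chebyshev's inequality, and $\E|\xi-n|\leq n^{2/3}+\sqrt\lambda\leq3n^{2/3}$. By~\eqref{eq:increment}, $q_N\geq q_n-2(N-n)/n$ for all $N\geq n$. Hence $Q(\lambda)=\E q_\xi\geq q_n-8n^{-1/3}$. Since $\mu$ was arbitrary, \eqref{eq:poisson} shows that
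\begin{equation}\label{eq:final}
q^*_{n,d}\leq\frac{G(\lambda)}{G(a\lambda)}+2\log a+8n^{-1/3}\qquad\text{for all }n\geq D,\ a>1.
\end{equation}

The ratio $G(\lambda)/G(a\lambda)$ is increasing in $\lambda$, because its logarithmic derivative equals $\frac D\lambda(h(\lambda/D)-h(a\lambda/D))\geq0$, with $h$ as in the proof of Lemma~\ref{lm:pivotal}. Fix a real number $y>x$ and put $\lambda_y:=D(\log D+y)$. Since $n=O(d\log d)$, we have $n^{2/3}=o(d)$, and so $\lambda\leq\lambda_y$ for large $d$. Moreover, $G(\lambda_y)\to\exp(-\eee^{-y})$ and $G(a\lambda_y)\to1$. Letting first $d\to\infty$ in~\eqref{eq:final}, and then $a\downarrow1$ and $y\downarrow x$, we obtain
\[
\limsup_{d\to\infty}q^*_{n,d}\leq\exp(-\eee^{-x}).
\]
The same argument applies to $q^*_{n-1,d}$.

Finally, consider $p^*_{n,d}$. If $x$ is finite, then $n/k\to1$ and the claim follows from~\eqref{eq:pq}. Let $x=-\infty$. Along those $d$ for which $k\geq D/10$, inequality~\eqref{eq:pq} gives $p^*_{n,d}\leq11\,q^*_{n-1,d}\to0$. Along the remaining $d$ we use~\eqref{eq:few_p}. Since $(174D/k)^{k/2}$ is increasing in $k\in(0,D]$, it gives $p^*_{n,d}\leq2^{-d}\sqrt D\cdot1740^{D/20}$. This tends to $0$ because $1740^{1/20}<2$.
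\end{proof}

\begin{thebibliography}{99}

\bibitem{ADF}
B.~M. \'Abrego, J.~Dandurand and S.~Fern\'andez-Merchant.
The crossing number of centrally symmetric complete geometric graphs.
\emph{Procedia Comput. Sci.} 195, 2021.

\bibitem{AK}
N.~Alon and G.~Kalai.
A simple proof of the upper bound theorem.
\emph{European J. Combin.} 6:211--214, 1985.

\bibitem{BKT}
G.~Bonnet, Z.~Kabluchko and N.~Turchi.
Phase transition for the volume of high-dimensional random polytopes.
arXiv:1911.12696.

\bibitem{Chan}
S.~H. Chan, G.~Kalai, B.~Narayanan, N.~Ter-Saakov and M.~White.
Unimodality for Radon partitions of random vectors.
arXiv:2507.01353.

\bibitem{Clarkson}
K.~L. Clarkson.
A bound on local minima of arrangements that generalizes the upper bound theorem.
\emph{Discrete Comput. Geom.} 10:427--433, 1993.

\bibitem{ER}
P.~Erd\H{o}s and A.~R\'enyi.
On a classical problem of probability theory.
\emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 6:215--220, 1961.

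\bibitem{Frankl}
P.~Frankl.
An extremal problem for two families of sets.
\emph{European J. Combin.} 3:125--127, 1982.

\bibitem{FNP}
F.~Frick, A.~Newman and W.~Pegden.
Youden's demon is Sylvester's problem.
arXiv:2407.02589.

\bibitem{Gale}
D.~Gale.
Neighboring vertices on a convex polyhedron.
In \emph{Linear Inequalities and Related Systems}, Ann. of Math. Studies 38, 255--263. Princeton University Press, 1956.

\bibitem{GK}
A.~Gusakova and Z.~Kabluchko.
Sylvester's problem for beta-type distributions.
arXiv:2501.00671.

\bibitem{HNS}
A.~Hubard, C.~S. Ndiaye and O.~Sol\'e-Pi.
Crossing numbers of simplicial complexes.
arXiv:2610.21017.

\bibitem{KP}
Z.~Kabluchko and H.~Panzo.
A refinement of the Sylvester problem: Probabilities of combinatorial types.
arXiv:2501.16166.

\bibitem{Kalai}
G.~Kalai.
Intersection patterns of convex sets.
\emph{Israel J. Math.} 48:161--174, 1984.

\bibitem{Kingman}
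J.~F.~C. Kingman.
Random secants of a convex body.
\emph{J. Appl. Probab.} 6:660--672, 1969.

\bibitem{LP}
G.~Last and M.~Penrose.
\emph{Lectures on the Poisson Process}.
Cambridge University Press, 2018.

\bibitem{Leroux}
B.~Leroux.
The minimum neighborliness of a random polytope.
arXiv:2307.05817.

\bibitem{Matousek}
J.~Matou\v{s}ek.
\emph{Using the Borsuk--Ulam Theorem}.
Springer, 2003.

\bibitem{Pfiefer}
R.~E. Pfiefer.
The historical development of J.~J. Sylvester's four point problem.
\emph{Math. Mag.} 62:309--317, 1989.

\bibitem{SW}
E.~R. Scheinerman and H.~S. Wilf.
The rectilinear crossing number of a complete graph and Sylvester's ``four point problem'' of geometric probability.
\emph{Amer. Math. Monthly} 101:939--943, 1994.

\bibitem{WW}
U.~Wagner and E.~Welzl.
A continuous analogue of the upper bound theorem.
\emph{Discrete Comput. Geom.} 26:205--219, 2001.

\bibitem{Wendel}
J.~G. Wendel.
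A problem in geometric probability.
\emph{Math. Scand.} 11:109--111, 1962.

\end{thebibliography}

\end{document}
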